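# A FOURTH-ROOT PENALTY METHOD FOR FEDERATED LEARNING WITH NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study smooth convex federated learning (FL) with one functional constraint per client and one shared constraint. Each round samples $s$ of the $m$ clients uniformly, and each sampled client makes $H$ oracle calls. AdaP-SCAFFOLD solves this problem without a constraint qualification in $\widetilde O(\epsilon^{-2})$ rounds, and this bound does not improve with exact gradients. We reach suboptimality and mean constraint violation $\epsilon$, also without a constraint qualification, in

$$\widetilde O\Big(\frac ms\,\epsilon^{-1/4}+\Big(1+\frac{\sqrt m}{s}\Big)\epsilon^{-1/2}+\frac{\sigma^2}{sH\epsilon^2}\Big)$$

rounds, where $\sigma^2$ bounds the gradient variance. The exponent $1/4$ is below the $1/2$ of accelerated constrained gradient methods, and below the $1/3$ that is unavoidable for the largest violation. We prove lower bounds for arbitrary randomized algorithms. They match the last two terms, and they match the first when $m\ge1/\epsilon$. The first term is thus a real cost of local constraints, with no counterpart in unconstrained FL. We also improve the strongly convex rate.

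## 1 INTRODUCTION

Control variates remove the effect of client heterogeneity in unconstrained FL (Karimireddy et al., 2020). Anonymous (2026) carried this approach over to the problem

$$\min_x\ f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad h_i(x)\le0,\quad i=0,1,\dots,m.\tag{1}$$

Client $i$ has stochastic gradients of $f_i$, its own constraint $h_i$, and the shared constraint $h_0$. We measure infeasibility by the mean violation

$$V(x)\triangleq[h_0(x)]_++\frac1m\sum_{i=1}^m[h_i(x)]_+ .$$

Their method, AdaP-SCAFFOLD, controls a Moreau-smoothed version $\bar g_\eta$ of $V$. Since $\bar g_\eta\le V$, our guarantees cover their metric for all $\eta>0$ at once.

**Motivation.** A local constraint, such as a cap on one site's risk, can be checked only when its owner participates. Hearing from every client, which we call a *sweep*, takes about $m/s$ rounds. In a large population, the central question is how many sweeps the constraints force.

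**Background and gaps.** Theorem 4.1 of Anonymous (2026) gives $\widetilde O(\epsilon^{-2})$ rounds, and its leading noise term does not decrease with $s$. Accelerated methods that linearize all constraints at each step take $\epsilon^{-1/2}$ sweeps (Nesterov, 2018; Zhang & Lan, 2022). Minimizing $\max_i h_i$ instead requires $\Omega(m\epsilon^{-1/3})$ queries for large $m$ (Carmon et al., 2021). These results do not determine the cost of the mean violation.

**Contributions.**

*(I) A penalty corrected by cuts.* We use a softplus penalty whose smoothing width is far larger than the target accuracy. The server removes the resulting bias with one affine minorant, or *cut*, per constraint.

*(II) Faster rates without constraint qualifications.* Theorem 4.1 gives the bound in the abstract, with linear speedup in $sH$. Theorem 4.3 treats strongly convex objectives. Under Slater's condition, both give two-sided objective bounds with no smoothing floor.

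*(III) Lower bounds.* Theorem 4.4 shows that the exponent $1/4$ is optimal. The upper and lower bounds agree up to logarithms outside one intermediate range, where a factor of at most $m^{1/8}$ remains.

**Related work.** He et al. (2024) treat local and global constraints under full participation. Upadhyay et al. (2026) obtain $\widetilde O(\epsilon^{-3})$ rounds for one noisy averaged constraint. Ebrahimi et al. (2026) obtain $O(\epsilon^{-2})$ rounds for constrained personalized models. For finite sums with Lagrange multipliers, Gharehmohammadlou & Boob (2026) use $O(\sqrt m/\epsilon)$ gradients. Lu & Xiao (2026) accelerate the objective gradients but evaluate the whole constraint map.

The closest techniques are those of Carmon et al. (2021; 2024), who minimize a smoothed maximum over a sequence of small balls. We borrow that framework, their use of linearization to enlarge the balls, and the momentum damping of Carmon et al. (2022). Our inner solver combines accelerated stochastic approximation (Lan, 2012) with the variance estimate of Allen-Zhu (2017). Softplus penalties appear in Polyak (2001) and Li et al. (2023). Our cut update resembles a Bregman gradient step under relative strong convexity (Lu et al., 2018).

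**Table 1:** Rounds with exact gradients, omitting logarithms and problem constants.

| Method | Rounds | Setting |
|---|---|---|
| AdaP-SCAFFOLD | $\epsilon^{-2}$ for fixed $m,s$ | smoothed violation |
| Zhang & Lan (2022), one sweep per step | $\frac ms\epsilon^{-1/2}$ | needs multipliers |
| Carmon et al. (2024), $s=1$ | $m\epsilon^{-1/3}+\epsilon^{-2}$ | minimizes $\max_ih_i$; chooses clients |
| **This paper** | $\frac ms\epsilon^{-1/4}+(1+\frac{\sqrt m}s)\epsilon^{-1/2}$ | uniform sampling; no multipliers needed |

## 2 ALGORITHM OUTLINE

**Assumption 2.1.**

(i) Each $f_i$ is convex and $L_f$-smooth, and each $h_i$ is convex and $L_h$-smooth, with $L_f,L_h>0$.

(ii) An oracle call by client $i$ returns the values and gradients of $h_i$ and $h_0$. It also returns an unbiased estimate of $\nabla f_i$, from a fresh independent sample, with variance at most $\sigma^2$.

(iii) Problem (1) has a solution $x^*$, of value $f^*$, in $\mathcal B\triangleq\{x:\|x\|\le D\}$.

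**Assumption 2.2** (used only where stated). Some point satisfies all constraints strictly.

In each round, a fresh uniform set of $s$ clients receives a message, makes at most $H$ calls each, and replies. A sweep repeats a request until every client has answered. Its expected length is at most $\sum_{r\ge0}\min\{1,m(1-s/m)^r\}=O(\frac ms\log 2m)$.

Let $G$ bound $\|\nabla f\|$ and all $\|\nabla h_i\|$ on $\mathcal B$. Such a bound always exists. For an objective tolerance $\epsilon$ and a violation tolerance $\delta$, put

$$\kappa_f=L_fD^2/\epsilon,\qquad\kappa_h=L_hD^2/\delta .$$

The symbols $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors in the parameters. The bound $G$ enters only through these factors.

Set $h_{m+i}=h_0$ for $i\in[m]$, and write $\operatorname{av}_j$ for the mean over $j\in[2m]$. Then $\operatorname{av}_j[h_j]_+=V/2$. The method uses

$$k_0=\max\{1,\lceil\log_2(2GD/\epsilon)\rceil\},\qquad\alpha_0=\frac{\delta}{16k_0+8},$$

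$$K=\Big\lceil2+\Big(\frac{784L_hD^2}{\alpha_0}\Big)^{1/4}+\sqrt{\frac{\kappa_f+\kappa_h}m}\Big\rceil,\qquad\tau=\frac1K,\qquad\nu=K\alpha_0.\tag{2}$$

Algorithm 1 minimizes a penalty function in which $f$ has weight $\theta\ge0$. It calls the routine Ball of Proposition 3.3, which does all of its communication.

**Algorithm 1** Solve$(\theta,x_0,R,\alpha)$

1. Set $\Delta_0=2(\theta+1)GD+\nu+\alpha$, $\Lambda=3+\ln(\Delta_0/\alpha)$, $\rho=\tau^{3/2}R$ and $\beta=\tau\alpha/(32\Lambda)$.
2. Initialize $z=x=x_0$, $A=R^2/\Delta_0$, and cuts $a_j\equiv0$ for $j\in[2m]$.
3. While $A<\bar A\triangleq\Lambda R^2/\alpha$:
   - Set $w=(1-\tau)z+\tau x$ and $(y,\tilde g,\hat g,a^+)=\text{Ball}(a,w,\rho,\beta)$.
   - Set $b=\min\{A,\ \rho/(2\tau^2\|\tilde g\|)\}$ and $\gamma=b/(A+\tau b)$.
   - Update $z\leftarrow(1-\gamma)z+\gamma y$ and $a\leftarrow(1-\gamma)a+\gamma a^+$.
   - Update $x\leftarrow\Pi_{\mathcal B}(x-\tau b\hat g)$ and $A\leftarrow A+\tau b$.
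4. Return $z$.

Without Lagrange multipliers, no suitable $\theta$ is known in advance. Algorithm 2 therefore mixes independent runs. It never evaluates $f$.

**Algorithm 2** Main method

1. Set $\bar x=\text{Solve}(0,0,D,\alpha_0)$.
2. For $k=k_0-1,\dots,0$:
   - Set $\theta_k=2^{1-k}\alpha_0/\epsilon$ and $z_k=\text{Solve}(\theta_k,0,D,\alpha_0)$.
   - Obtain $V(z_k)$ by a sweep, and set $\pi_k=\min\{1,16\alpha_0/V(z_k)\}$.
   - Update $\bar x\leftarrow(1-\pi_k)\bar x+\pi_kz_k$.
3. Return $\bar x$.

Throughout, a positive number divided by zero is $+\infty$.

## 3 SOFTPLUS PENALTY FUNCTION WITH CUTS

**Definition 3.1.** Let $\psi(t)=\nu\ln(1+e^{t/\nu})$, $c=\psi(0)$ and $p_j=\psi\circ h_j$. The penalty function is

$$F=\theta f+\operatorname{av}_j\big(p_j-(1-\tau)\min\{p_j,c\}\big).$$

A family of *cuts* $a=(a_j)$ consists of $G$-Lipschitz affine functions $a_j\le p_j$. For such a family, define

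$$M_a=-(1-\tau)\operatorname{av}_j\min\{a_j,c\},\qquad U_a=\theta f+\operatorname{av}_jp_j+M_a,$$

$$e_a=\operatorname{av}_j\big(\min\{p_j,c\}-\min\{a_j,c\}\big)\ge0 .$$

The function $F$ has small bias, but the server does not know where its kinks are. The kinks of $U_a$ all lie in $M_a$, which the server knows.

We write $T_y\phi=\phi(y)+\langle\nabla\phi(y),\cdot-y\rangle$, and $\psi^*$ for the conjugate of $\psi$.

**Proposition 3.2** (Properties of the penalty). Let Assumption 2.1 hold.

*(I) Bias.* The function $F-\theta f$ is convex. For $z\in\mathcal B$,

$$\theta(f(z)-f^*)+V(z)/4\le F(z)-\min_{\mathcal B}F+\alpha_0 .$$

*(II) Cuts.* The function $U_a$ is convex and equals $F+(1-\tau)e_a$. For cuts $a,a^+$ and $\gamma\in[0,1]$,

$$e_{(1-\gamma)a+\gamma a^+}\le(1-\gamma)e_a+\gamma\operatorname{av}_j(p_j-a_j^+).$$

*(III) Freezing the slope.* Let $z,y,u,v$ lie in a ball of radius $\rho$, where $784L_h\rho^2\le\nu$. Fix a constraint $h$ and a number $\lambda\in(0,1)$. Put $\ell=T_zh$, $r=h-\ell$, $\lambda^0=\psi'(h(z))$, and

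$$\phi=\lambda T_yh-\psi^*(\lambda),\qquad\tilde\phi=\lambda\ell-\psi^*(\lambda)+\lambda^0T_yr,\qquad Y=\psi(h(z))-\tilde\phi(z).$$

Then $\phi\le\psi\circ h$, $Y\ge0$, and

$$\max\{\lambda,\lambda^0\}\|\nabla r(y)\|^2\le4L_hY,\tag{3}$$

$$|\phi(u)-\tilde\phi(u)|\le Y/2,\tag{4}$$

$$\psi\big(h(\tfrac{z+v}2)\big)\le\tfrac12\psi(h(z))+\tfrac12\big(\psi(\ell(v))+\lambda^0r(v)\big).\tag{5}$$

Part (III) allows us, inside a ball, to replace $\psi\circ h$ by the known function $\psi\circ\ell$ plus the $L_h$-smooth function $\lambda^0r$. This gives the following routine.

**Proposition 3.3** (Ball routine). Put $L=\theta L_f+L_h$ and $\bar\sigma^2=\theta^2\sigma^2/(sH)$. Let $a$ be a family of cuts, $w\in\mathcal B$, $\beta>0$ and $784L_h\rho^2\le\nu$. There is a two-phase routine Ball that uses

$$\widetilde O\Big(\frac ms+\frac{L\rho^2}{s\beta}+\sqrt{\frac{L\rho^2}\beta}+\frac{\bar\sigma^2\rho^2}{\beta^2}\Big)$$

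expected rounds and has the following properties.

(i) The first phase returns $y\in\mathcal B$ with $\|y-w\|\le\rho$. It also determines an affine function $\Phi$ with gradient $g$ and a convex function $d\ge0$, neither of which the server needs to know. They satisfy $\Phi\le U_a-d$ on $\mathcal B$, and

$$\Gamma\triangleq U_a(y)-\Phi(w)+\rho\|g\|\quad\text{has}\quad\mathbb E\Gamma\le\beta .$$

(ii) The second phase returns vectors $\tilde g,\hat g$ and cuts $a^+$. Given the first phase, these are independent, both vectors have mean $g$, and $\operatorname{av}_j(p_j-a_j^+)$ has mean $d$. Unconditionally, $\mathbb E\|\tilde g-g\|^2$ and $\mathbb E\|\hat g-g\|^2$ are at most $\beta^2/\rho^2$.

## 4 MAIN CONVERGENCE GUARANTEES

**Technical challenges.** Smoothing at width $\nu$ permits balls of radius about $\sqrt{\nu/L_h}$. Ball acceleration then needs $(L_hD^2/\nu)^{1/3}$ sweeps. A plain penalty has bias of order $\nu$, which forces $\nu\approx\delta$ and gives the exponent $1/3$.

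Our penalty has bias $\nu/K$, at the price of about $K$ cut updates. Performing each update after a full minimization would multiply the two costs. We instead update the cuts once per ball, and show that the convexity slack in the accelerated step pays for the change of objective. The costs then add. Balancing $K=\nu/\delta$ against $(L_hD^2/\nu)^{1/3}$ gives $K=\kappa_h^{1/4}$.

**Theorem 4.1** (Convex setting). Let Assumption 2.1 hold, and let $\bar x$ be the output of Algorithm 2.

(i) [Suboptimality and infeasibility] $\mathbb E[f(\bar x)-f^*]\le\epsilon$ and $\mathbb EV(\bar x)\le\delta$.

(ii) [Communication] The expected number of rounds is

$$\widetilde O\Big(\frac ms\big(1+\kappa_h^{1/4}\big)+\Big(1+\frac{\sqrt m}s\Big)\sqrt{\kappa_f+\kappa_h}+\frac{\sigma^2D^2}{sH\epsilon^2}\Big).\tag{6}$$

(iii) [Under Slater's condition] If Assumption 2.2 holds, let $\lambda^*$ be a multiplier vector of (1), and put $\lambda_*=\max\{\lambda_0^*,m\lambda_1^*,\dots,m\lambda_m^*\}$. Then $\mathbb E|f(\bar x)-f^*|\le\epsilon+2\lambda_*\delta$.

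**Remark 4.2.** Take $\delta=\epsilon$. With exact gradients, or with $H$ large, the $\widetilde O(\epsilon^{-2})$ rounds of AdaP-SCAFFOLD become $\widetilde O(\epsilon^{-1/2})$. Clients still exchange $O(1)$ vectors per round. The price is a nested method that needs $D$ and the tolerances in advance. Its server stores $O(m)$ vectors and the history of one stage, and solves an explicit convex program at each inner step.

**Theorem 4.3** (Strongly convex setting). Let Assumption 2.1 hold, and let $f$ be $\mu$-strongly convex. A restarted version of Algorithm 2 satisfies parts (i) and (iii) of Theorem 4.1 in

$$\widetilde O\Big(\frac ms\big(1+\kappa_h^{1/4}\big)+\Big(1+\frac{\sqrt m}s\Big)\sqrt{\frac{L_f}\mu+\kappa_h}+\frac{\sigma^2}{sH\mu\epsilon}\Big)$$

expected rounds.

The corresponding bound for AdaP-SCAFFOLD is $\widetilde O(\epsilon^{-1})$, even when $\sigma=0$.

**Theorem 4.4** (Lower bound). Let $m\ge2$ and $\kappa_f\ge8$. Consider any randomized algorithm in the protocol of Section 2, with arbitrary query points and unrestricted messages. Suppose it satisfies Theorem 4.1(i) on every instance of Assumption 2.1, in every dimension. Then its worst-case expected number of rounds is

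$$\widetilde\Omega\Big(\frac ms\big(1+\min\{\kappa_h,m\}^{1/4}\big)+\Big(1+\frac{\sqrt m}s\Big)\sqrt{\kappa_f+\kappa_h}+\frac{\sigma^2D^2}{sH\epsilon^2}\Big).$$

The hard instances have $GD\le\mathrm{poly}(m,\kappa_f,\kappa_h)\,(\epsilon+\delta)$.

**Remark 4.5.** The bound (6) is therefore optimal up to logarithms unless $m<\kappa_h<\min\{m^2,(m/s)^4\}$. This range is empty when $s\ge m^{3/4}$. Inside it, the gap is at most $m^{1/8}$.

For example, take $s=1$, $\sigma=0$ and $\kappa_f=\kappa_h=m$. The complexity is then $\widetilde\Theta(m^{5/4})$, whereas the unconstrained problem takes $\widetilde O(m)$ rounds.

The lower bound lets $G$ grow with $m$. It does not exclude better dependence on $m$ in bounds that are polynomial in $G$.

## 5 CONCLUSION

A wide penalty corrected by cuts solves constrained FL at the accelerated unconstrained cost plus $\widetilde O(\kappa_h^{1/4})$ sweeps. In large populations this extra cost is necessary. The intermediate range in Remark 4.5 remains open, and we have not evaluated the method experimentally.

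## A TECHNICAL APPENDICES

### A.1 Proof of Proposition 3.2

(I) We have $F-\theta f=\operatorname{av}_j(\tau p_j+(1-\tau)[p_j-c]_+)$, which is convex. Also,

$$F=\theta f+\operatorname{av}_j[p_j-c]_++\tau\operatorname{av}_j\min\{p_j,c\}.$$

Since $\psi\ge0$ and $\psi(t)-c\ge t/2$, we get $F\ge\theta f+V/4$. Feasibility of $x^*$ gives $\min_{\mathcal B}F\le\theta f^*+\tau c\le\theta f^*+\alpha_0$.

(II) Concavity of $\min\{\cdot,c\}$ makes $M_a$ convex and makes $e_a$ convex in $a$. Moreover, $\min\{p_j,c\}-\min\{a_j^+,c\}\le p_j-a_j^+$. The identity for $U_a$ follows from the definitions.

(III) Convexity and Fenchel's inequality give $\phi\le\psi\circ h$ and $\tilde\phi\le\psi\circ\ell+\lambda^0r$. Put $Z=h(z)-T_yh(z)=-T_yr(z)$. Since $\psi^*(\lambda)=\nu[\lambda\ln\lambda+(1-\lambda)\ln(1-\lambda)]$,

$$Y=\nu\,\mathrm{kl}(\lambda,\lambda^0)+\lambda^0Z\ge\nu\big(\sqrt\lambda-\sqrt{\lambda^0}\big)^2+\lambda^0Z,$$

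where kl is the binary relative entropy.

Smoothness and convexity give $0\le Z\le2L_h\rho^2\le\nu$ and $\|\nabla r(y)\|^2\le2L_hZ$. From $\lambda\le2\lambda^0+2(\sqrt\lambda-\sqrt{\lambda^0})^2$ we obtain $\lambda Z\le2Y$. Hence $\lambda^0\|\nabla r(y)\|^2\le2L_hY$ and $\lambda\|\nabla r(y)\|^2\le4L_hY$, which proves (3).

Next, $0\le r(y)\le\langle\nabla r(y),y-z\rangle$, so $|T_yr(u)|\le4\rho\|\nabla r(y)\|$. Since $\phi-\tilde\phi=(\lambda-\lambda^0)T_yr$,

$$|\phi(u)-\tilde\phi(u)|\le4\rho\sqrt{Y/\nu}\,\big(\sqrt\lambda+\sqrt{\lambda^0}\big)\|\nabla r(y)\|\le4(2+\sqrt2)\rho\sqrt{L_h/\nu}\;Y\le Y/2 .$$

For (5), take $y=(z+v)/2$ and $\lambda=\psi'(h(y))$. Then

$$\psi(h(y))=\phi(y)\le\tilde\phi(y)+Y/2=\tfrac12\psi(h(z))+\tfrac12\tilde\phi(v),$$

and $\tilde\phi(v)\le\psi(\ell(v))+\lambda^0r(v)$. ∎

### A.2 Proof of Proposition 3.3

Write $U=U_a$ and $M=M_a$. Let $\mathcal W$ be the ball of radius $\rho$ around $w$, let $\mathcal Y=\mathcal W\cap\mathcal B$, and let $U^*=\min_{\mathcal Y}U$. Set

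$$\beta_0=\frac\beta{480},\qquad\omega=\min\Big\{\frac s{48L},\frac\rho{\sqrt{2L\beta_0}},\frac{\beta_0}{\bar\sigma^2}\Big\},\qquad N=\Big\lceil\frac{\rho^2}{\omega\beta_0}\Big\rceil .$$

In particular, $N\ge2L\omega$.

**One stage.** A stage starts from an anchor $z\in\mathcal Y$. A sweep collects $\ell_j=T_zh_j$ and the averages $q_i$ of $H$ stochastic gradients of $f_i$ at $z$. Put $r_j=h_j-\ell_j$, $\lambda^0_j=\psi'(h_j(z))$, and

$$\varphi=\theta f+\operatorname{av}_j\lambda_j^0r_j,\qquad S=\varphi+\operatorname{av}_j\psi\circ\ell_j+M .$$

Then $\varphi$ is convex and $L$-smooth, and $S(z)=U(z)$.

For a point $y$ and weights $\lambda\in(0,1)^{2m}$, one round with sample $\mathcal S$ yields

$$\mathsf G(y,\lambda)=\frac\theta m\sum_{i=1}^mq_i+\frac1s\sum_{i\in\mathcal S}\Big[\theta(\hat\nabla f_i(y)-q_i)+\frac12\sum_{j\in\{i,m+i\}}\lambda_j\nabla r_j(y)\Big],$$

where $\hat\nabla f_i$ averages $H$ fresh stochastic gradients. Its conditional mean is $\theta\nabla f(y)+\operatorname{av}_j\lambda_j\nabla r_j(y)$.

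Starting from $x_0=v_0=z$, compute for $t=1,\dots,N$

$$y_t=\frac{(N+t-1)v_{t-1}+x_{t-1}}{N+t},\qquad g_t=\mathsf G(y_t,\lambda^0),$$

$$x_t=\arg\min_{x\in\mathcal Y}\Big\{\langle g_t,x\rangle+\operatorname{av}_j\psi(\ell_j(x))+M(x)+\frac{\|x-x_{t-1}\|^2}{2\omega}\Big\},\qquad v_t=y_t+\frac{x_t-x_{t-1}}{N+t}.$$

All these points lie in $\mathcal Y$. The next anchor is $z^+=(z+v_N)/2$.

**Affine models.** Put $\lambda_{tj}=\psi'(\ell_j(x_t))$. Since $w\in\mathcal B\cap\operatorname{int}\mathcal W$, the subdifferential sum rule gives a subgradient $\xi_t$ at $x_t$ of $M$ restricted to $\mathcal B$ such that

$$\big\langle g_t+\operatorname{av}_j\lambda_{tj}\nabla h_j(z)+\xi_t+(x_t-x_{t-1})/\omega,\ u-x_t\big\rangle\ge0\quad\text{for all }u\in\mathcal W.\tag{7}$$

Let $\phi_{tj},\tilde\phi_{tj},Y_{tj}$ be the objects of Proposition 3.2(III) for $(h,y,\lambda)=(h_j,y_t,\lambda_{tj})$. Define

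$$\Phi_t=\theta T_{y_t}f+\operatorname{av}_j\phi_{tj}+M(x_t)+\langle\xi_t,\cdot-x_t\rangle,$$

and define $\tilde\Phi_t$ in the same way from $\tilde\phi_{tj}$. Let $\Phi$ and $\tilde\Phi$ be the means over $t$. Put

$$d=\frac1N\sum_t\operatorname{av}_j(p_j-\phi_{tj}),\qquad X=U(z)-\min_{\mathcal W}\tilde\Phi .$$

Then $d$ is convex and nonnegative, and $\Phi\le U-d$ on $\mathcal B$. Moreover,

$$X\ge U(z)-\tilde\Phi(z)\ge\frac1N\sum_t\big[\theta(f(z)-T_{y_t}f(z))+\operatorname{av}_jY_{tj}\big].\tag{8}$$

By (4) and (8), $|\Phi-\tilde\Phi|\le X/2$ on $\mathcal W$. Therefore

$$U(z)-U^*\le U(z)-\min_{\mathcal W}\Phi\le\tfrac32X.\tag{9}$$

**Variance.** A fresh evaluation of $\mathsf G(y_t,\lambda)$ has conditional variance at most

$$\bar\sigma^2+\frac3s\Big[\frac{\theta^2}m\sum_i\|\nabla f_i(y_t)-\nabla f_i(z)\|^2+\frac{\theta^2}m\sum_i\|q_i-\nabla f_i(z)\|^2+\operatorname{av}_j\lambda_j\|\nabla r_j(y_t)\|^2\Big].$$

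The first term in brackets is at most $2\theta^2L_f(f(z)-T_{y_t}f(z))$. The second has mean at most $s\bar\sigma^2$. For both $\lambda=\lambda^0$ and $\lambda=\lambda_t$, the third is bounded by (3). By (8), the expected variance, averaged over $t$, is at most

$$\frac{12L}s\mathbb EX+4\bar\sigma^2\le\Sigma\triangleq\frac{\mathbb EX/4+4\beta_0}\omega.\tag{10}$$

**Progress in a stage.** Smoothness of $\varphi$ and convexity give

$$(N+t)S(v_t)\le(N+t-1)S(v_{t-1})+\tilde\Phi_t(x_t)+\frac L{2N}\|x_t-x_{t-1}\|^2 .$$

Let $\zeta_t=g_t-\nabla\varphi(y_t)$. By (7) and Young's inequality, every $u\in\mathcal W$ satisfies

$$\tilde\Phi_t(x_t)\le\tilde\Phi_t(u)+\frac{\|x_{t-1}-u\|^2-\|x_t-u\|^2}{2\omega}-\frac{\|x_t-x_{t-1}\|^2}{4\omega}+\omega\|\zeta_t\|^2+\langle\zeta_t,u-x_{t-1}\rangle .$$

Add the two inequalities, use $N\ge2L\omega$, and sum over $t$. Choose $u$ to minimize $\tilde\Phi$ on $\mathcal W$. The $\zeta_t$ are martingale differences, so

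$$\frac1N\,\mathbb E\sum_t\langle\zeta_t,u-x_{t-1}\rangle=\frac1N\,\mathbb E\Big\langle\sum_t\zeta_t,u-w\Big\rangle\le\rho\sqrt{\frac\Sigma N}\le\omega\Sigma+\frac{\rho^2}{4\omega N}.$$

Conditionally on $z$, it follows that

$$2\,\mathbb ES(v_N)\le2U(z)-\mathbb EX+3\beta_0+2\omega\Sigma=2U(z)-\tfrac12\mathbb EX+11\beta_0 .$$

By (5) and convexity of $\theta f+M$, we have $U(z^+)\le\frac12U(z)+\frac12S(v_N)$. Thus

$$\mathbb EU(z^+)\le U(z)-\tfrac18\mathbb EX+3\beta_0.\tag{11}$$

**First phase.** By (9) and (11),

$$\mathbb EU(z^+)-U^*\le\tfrac{11}{12}(U(z)-U^*)+3\beta_0 .$$

Start at $w$, whose gap is at most $(\theta+2)G\rho$. After $\lceil12\ln(1+(\theta+2)G\rho/\beta_0)\rceil$ stages, the anchor $y$ has expected gap at most $37\beta_0$.

Run one more stage from $z=y$, and take its $\Phi$ and $d$. Since $U(z^+)\ge U^*$, (11) gives $\mathbb EX\le320\beta_0$. Since $\min_{\mathcal W}\Phi=\Phi(w)-\rho\|g\|$, (9) gives $\mathbb E\Gamma\le480\beta_0=\beta$.

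**Second phase.** Revisit the points of the last stage in $N$ fresh rounds, and form

$$\frac1N\sum_t\big[\mathsf G(y_t,\lambda_t)+\operatorname{av}_j\lambda_{tj}\nabla h_j(z)+\xi_t\big].$$

This is conditionally unbiased for $g$. By (10), its mean squared error is at most $84\beta_0/(\omega N)\le\beta^2/\rho^2$. Two independent repetitions give $\tilde g$ and $\hat g$.

Finally, draw $t$ uniformly from $[N]$, sweep at $y_t$, and set $a_j^+=\phi_{tj}$. These are cuts with the required mean.

In total, the routine uses $\widetilde O(1)$ sweeps and $\widetilde O(N)$ other rounds. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.1.** Let $u$ minimize $F$ on $\mathcal B$. Let $x_0\in\mathcal B$ satisfy $\mathbb E\|x_0-u\|^2\le R^2\le D^2$. Then Algorithm 1 returns $z\in\mathcal B$ with $\mathbb EF(z)-F(u)\le\alpha$. Its expected number of rounds is

$$\widetilde O\Big(\frac{Km}s+\frac{LR^2}{sK\alpha}+\sqrt{\frac{LR^2}\alpha}+\frac{\bar\sigma^2R^2}{\alpha^2}\Big).\tag{12}$$

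*Proof.* By (2), $784L_h\rho^2\le784L_hD^2/K^3\le\nu$, so Proposition 3.3 applies. Consider the potential

$$\Psi=A\big[U_a(z)-F(u)+\tau e_a(u)\big]+\tfrac12\|x-u\|^2\ge0 .$$

Primes denote values after one iteration. Note that $A'\gamma=b$ and $A'-b=A-(1-\tau)b\ge0$. Let $\mathbb E'$ denote expectation over $\hat g$ and $a^+$ only. The quantities $b,A',z'$ do not depend on these two.

*Moving the point.* Since $\Phi$ is affine,

$$U_a(y)=(1-\tau)\Phi(z)+\tau\Phi(u)+\tau\langle g,x-u\rangle-\rho\|g\|+\Gamma .$$

Use convexity of $U_a$, the bound $\Phi\le U_a-d$, and the identity $U_a(u)=F(u)+(1-\tau)e_a(u)$. They give

$$\begin{aligned}A'[U_a(z')-F(u)]\le{}&A[U_a(z)-F(u)]-(1-\tau)b\,d(z)+\tau b\,[(1-\tau)e_a(u)-d(u)]\\&+\tau b\langle g,x-u\rangle-b\rho\|g\|+b\Gamma.\end{aligned}\tag{13}$$

*Changing the cuts.* By Proposition 3.2(II), for $v\in\{u,z'\}$,

$$A'\,\mathbb E'e_{a'}(v)\le(A'-b)e_a(v)+b\,d(v).$$

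At $v=u$, this reads

$$\tau A'\,\mathbb E'e_{a'}(u)\le\tau Ae_a(u)-\tau b\,[(1-\tau)e_a(u)-d(u)].\tag{14}$$

At $v=z'$, use $d(z')\le d(z)+d(y)$ and $0\le d(y)\le U_a(y)-\Phi(y)\le\Gamma$. We obtain

$$A'\,\mathbb E'[U_{a'}(z')-U_a(z')]\le(1-\tau)b\,d(z)+b\Gamma.\tag{15}$$

*The projected step.* Projection is nonexpansive, so

$$\tfrac12\mathbb E'\|x'-u\|^2\le\tfrac12\|x-u\|^2-\tau b\langle g,x-u\rangle+\tfrac12\tau^2b^2\,\mathbb E'\|\hat g\|^2.\tag{16}$$

Adding (13)–(16) cancels every term involving $d$:

$$\mathbb E'\Psi'\le\Psi-b\rho\|g\|+\tfrac12\tau^2b^2\,\mathbb E'\|\hat g\|^2+2b\Gamma .$$

Put $\zeta=\tilde g-g$. We have $\|g\|\ge\|\tilde g\|-\|\zeta\|$ and $\frac12\|g\|^2\le\|\tilde g\|^2+\|\zeta\|^2$. Also $\tau^2b\|\tilde g\|\le\rho/2$ and $b\le\bar A$. Hence

$$\mathbb E'\Psi'\le\Psi-\tfrac12b\rho\|\tilde g\|+\bar A(\rho\|\zeta\|+2\Gamma)+\tau^2\bar A^2\big(\|\zeta\|^2+\tfrac12\mathbb E'\|\hat g-g\|^2\big).$$

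Recall that $\bar A\beta=\tau R^2/32$ and $\rho^2=\tau^3R^2$. Given the earlier iterations, the last two terms have total expectation at most

$$3\bar A\beta+\tfrac32\tau^2\bar A^2\beta^2/\rho^2\le\tau R^2/8 .$$

If $b<A$, then $\frac12b\rho\|\tilde g\|=\tau R^2/4$.

*Counting iterations.* Let $n_1$ count the iterations with $b=A$, and let $n_2$ count the others. Each of the former multiplies $A$ by $1+\tau$, so $n_1\le1+2K\ln(\Lambda\Delta_0/\alpha)$. Initially $e_a\le c\le\nu$, and $F$ is $(\theta+1)G$-Lipschitz on $\mathcal B$. Thus the initial potential has mean at most $\frac32R^2$.

Sum the one-step inequality up to a finite horizon, and let the horizon grow. Monotone convergence shows that the loop ends almost surely. Fatou's lemma then gives

$$\mathbb E\Psi_{\rm end}+\frac{\tau R^2}8\mathbb En_2\le\frac32R^2+\frac{\tau R^2}8\big(1+2K\ln(\Lambda\Delta_0/\alpha)\big)\le\Lambda R^2 .$$

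Since $U_a\ge F$, the expected error is at most $\Lambda R^2/\bar A=\alpha$. The expected number of iterations is $O(\Lambda K)$. Multiplying by the cost in Proposition 3.3, which holds conditionally at every iteration, gives (12). ∎

**Proof of Theorem 4.1.**

(i) By Lemma A.1 and Proposition 3.2(I), the output $z$ of each run satisfies

$$\theta(f(z)-f^*)+V(z)/4\le\mathcal E,\quad\text{where }\mathcal E\ge0\text{ and }\mathbb E\mathcal E\le2\alpha_0.\tag{17}$$

The run with $\theta=0$ therefore has $\mathbb EV\le8\alpha_0$. By convexity, each mixing step adds at most $\pi_kV(z_k)\le16\alpha_0$ to the violation. So $\mathbb EV(\bar x)\le(16k_0+8)\alpha_0=\delta$.

Let $\bar x_k$ be the mixture after step $k$, and let $\bar x_{k_0}$ be the initial point. We show by downward induction that

$$\theta_k\,\mathbb E[f(\bar x_k)-f^*]\le2\alpha_0 .$$

For $k=k_0$, this follows from $f-f^*\le2GD$ on $\mathcal B$. For the inductive step, put $P_k=\Pr(\pi_k<1)$. The weight $\pi_k$ is independent of $\bar x_{k+1}$, and $\theta_k=2\theta_{k+1}$. Hence

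$$\theta_k\,\mathbb E\big[(1-\pi_k)(f(\bar x_{k+1})-f^*)\big]\le4\alpha_0P_k .$$

When $\pi_k<1$, we have $\pi_kV(z_k)=16\alpha_0$. So (17) gives

$$\theta_k\,\mathbb E\big[\pi_k(f(z_k)-f^*)\big]\le2\alpha_0-4\alpha_0P_k .$$

Adding these bounds and using convexity completes the induction. At $k=0$, we get $\mathbb E[f(\bar x)-f^*]\le\epsilon$.

(ii) Every run has $\theta\le2\alpha_0/\epsilon$. Thus $LD^2/\alpha_0=\widetilde O(\kappa_f+\kappa_h)$ and $\bar\sigma^2/\alpha_0^2\le4\sigma^2/(sH\epsilon^2)$. Substituting (2) into (12) gives (6) for each of the $k_0+1$ runs.

(iii) Slater's condition provides $\lambda^*\ge0$ with $f+\sum_{i=0}^m\lambda_i^*h_i\ge f^*$ everywhere. Hence $f^*-f\le\lambda_*V$, and so $|f-f^*|\le f-f^*+2\lambda_*V$. Take expectations. ∎

### A.4 Proof of Theorem 4.3

In (2), replace $\kappa_f$ by $L_f/\mu$. Keep the run with $\theta=0$, for which $L=L_h$.

For $\theta>0$, the function $F$ is $\theta\mu$-strongly convex. Replace the run by successive calls to Algorithm 1 with

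$$R_i=2^{-i}D,\qquad\alpha^{(i)}=\max\{\alpha_0,\theta\mu R_i^2/8\},\qquad i=0,1,\dots$$

The first call starts at $0$, and each later call starts at the previous output. Stop after the first call with $\alpha^{(i)}=\alpha_0$. There are $\widetilde O(1)$ calls, all with the same $F$.

Before the last call, each output satisfies $\mathbb E\|z-u\|^2\le2\alpha^{(i)}/(\theta\mu)=R_{i+1}^2$. So Lemma A.1 applies throughout. In every call,

$$\frac{LR_i^2}{\alpha^{(i)}}\le\frac{8L_f}\mu+\frac{L_hD^2}{\alpha_0},\qquad\frac{\theta^2R_i^2}{(\alpha^{(i)})^2}\le\frac{8\theta}{\mu\alpha_0}\le\frac{16}{\mu\epsilon}.$$

Now (12) gives the round bound. The final output satisfies (17), so the proofs of parts (i) and (iii) are unchanged. ∎

### A.5 Proof of Theorem 4.4

Auxiliary symbols in this section are local to it. It suffices to prove each term separately.

Rescaling variables and values preserves the ratio of smoothness times squared radius to accuracy. So we need only construct instances whose ratio is at most $\kappa_h$ or $\kappa_f$. Unspecified functions are zero, and gradients are exact unless stated otherwise. We use random instances, since failure on average implies failure on some instance.

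#### A.5.1 Gates

Let $C$ be the cube $[-1,1]^n$, let $I$ be a $B$-Lipschitz affine function, and let $t>0$. Define

$$\mathrm{on}_I(x)=\min_y\Big\{\max\{I(y)-t,\ B\operatorname{dist}(y,C)\}+\frac{B^2}{2t}\|x-y\|^2\Big\}.$$

Define $\mathrm{off}(x)$ in the same way, omitting $I(y)-t$. The distance term plays the role of the wall function of Bubeck et al. (2019). We call $I$ *quiet* at $x$ if $I(\Pi_Cx)\le t$.

**Lemma A.2.** Both gates are nonnegative, convex, $B$-Lipschitz and $(B^2/t)$-smooth. Everywhere, $\mathrm{on}_I\ge I-\frac32t$. On $C$, we have $\mathrm{off}=0$ and $\mathrm{on}_I\le[I-t]_+$. If $I$ is quiet at $x$, the two gates have the same value and gradient at $x$.

*Proof.* Each gate is the Moreau envelope of a nonnegative convex $B$-Lipschitz function, and lies below that function by at most $t/2$. This gives all claims but the last.

The minimizer $y$ defining $\mathrm{off}(x)$ lies on the segment from $x$ to $\Pi_Cx$, so $\Pi_Cy=\Pi_Cx$. If $I$ is quiet at $x$, then $I(y)-t\le B\operatorname{dist}(y,C)$. So $y$ also solves the problem defining $\mathrm{on}_I(x)$, with the same value. Both gradients equal $B^2(x-y)/t$. ∎

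#### A.5.2 The fourth-root term

The instance passes one unit of signal through $T$ levels. Within a level, each of $J$ relays diverts a small fraction of the signal into a direction determined by parities. These parities stay hidden until a constant fraction of a sweep has elapsed.

Assume $s\le m/8$. For an integer $T\ge1$, set

$$k=\lceil\log_2(16m)\rceil,\quad J=\lceil2k\ln m\rceil,\quad W=8T(J+1),\quad t=\frac1W,\quad g=\Big\lfloor\frac m{66kT^2J^2}\Big\rfloor .$$

We require

$$g\ge2JW^2\ln(16m^3H).\tag{18}$$

This holds whenever $T^4\le m/\mathrm{polylog}(m,H)$, and it implies $W\le m$.

**Construction.** Each relay $(\ell,j)\in[T]\times[J]$ has $g$ groups, and each group has $W$ cells. Cell $c$ has coordinates $p_c$, $q_c$, and $u_{i,b}$ for $1\le i<k$ and $b=\pm1$. With $\bar p$ the mean of $p_c$ over the group, define

$$u_{0,+1}=0,\qquad u_{0,-1}=-1,\qquad u_{k,b}=p_c-\bar p+t+bq_c .$$

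Independently in each group, choose a uniform *active* cell $c^*$ and uniform signs $\omega_1,\dots,\omega_k$. Put $\pi_i=\omega_1\cdots\omega_i$ and $\pi_0=1$. Summing over the groups of a relay, define

$$P_{\ell j}=\frac1g\sum(p_{c^*}-\bar p),\qquad Q_{\ell j}=\frac1g\sum\pi_kq_{c^*}.$$

The inputs of the relays are

$$I_{1,1}=1,\qquad I_{\ell,j+1}=P_{\ell j},\qquad I_{\ell+1,1}=\sum_{j=1}^JQ_{\ell j}.$$

All are $B$-Lipschitz with $B=\sqrt{J/g}$.

Each cell of relay $(\ell,j)$ has $4k$ clients, indexed by $i\in[k]$ and $b,b'\in\{\pm1\}$. Client $(i,b,b')$ holds the constraint

$$\tfrac1k\,\mathrm{gate}(x)+u_{i-1,b}-u_{i,b'}\le0 .$$

The gate is $\mathrm{on}_{I_{\ell j}}$ if the cell is active and $bb'=\omega_i$. Otherwise it is $\mathrm{off}$. These clients are the edges of the standard layered graph for parity (Carr & Konjevod, 2005).

For each level $\ell$, another $kg$ clients of that level hold $\frac1k\mathrm{on}_{I_{\ell,J+1}}\le0$. A final $kg$ clients hold $\frac1k\mathrm{off}\le0$. In total we use $4kTJgW+(T+1)kg\le m$ clients.

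**Feasibility.** Let $a_j=(1-\frac1{2k})^{j-1}$. In each active cell of relay $(\ell,j)$, set

$$p_{c^*}=a_{j+1},\qquad q_{c^*}=\frac{\pi_ka_j}{2k},\qquad u_{i,\pi_i}=\frac{ia_j}k,\qquad u_{i,-\pi_i}=\frac{(i-1)a_j}k\qquad(1\le i<k).$$

Set all other coordinates to zero. This point lies in $C$ and has squared norm at most $D_0^2=2kTJg$.

At this point, $I_{\ell j}\le a_j$, because $P_{\ell j}\le a_{j+1}$ and $\sum_ja_j/(2k)\le1$. Also $a_{J+1}\le1/m\le t$, so the constraints outside the cells hold.

Since $\bar p\le t$, inactive cells have $u_{k,b}\ge0$. Active cells have $u_{k,\pi_k}\ge a_j$ and $u_{k,-\pi_k}\ge(1-\frac1k)a_j$. Thus $u$ is nondecreasing along every edge, and it rises by at least $a_j/k$ along every edge with an on-gate. By Lemma A.2, the point is feasible.

**Violation.** Suppose $I_{T+1,1}$ is quiet at $x$. In every active cell, add the $k$ constraint functions indexed by $(i,\pi_{i-1},\pi_i)$. Over relay $(\ell,j)$, they sum to $g(\mathrm{on}_{I_{\ell j}}-P_{\ell j}-Q_{\ell j}-t)$. Adding the constraints outside the cells and applying Lemma A.2 gives

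$$\frac{mV(x)}g\ge\sum_{\ell=1}^T\Big[\sum_{j=1}^J\big(I_{\ell j}-P_{\ell j}-Q_{\ell j}-\tfrac52t\big)+I_{\ell,J+1}-\tfrac32t\Big]+I_{T+1,1}-\tfrac32t .$$

The inputs telescope to $I_{1,1}=1$. The remaining terms total at most $4tT(J+1)=\frac12$ in size. Hence

$$V(x)\ge g/(2m).\tag{19}$$

**Hiding.** Divide time into $T$ windows of $\lfloor m/(8s)\rfloor$ rounds. In a *reference run*, the clients of levels above $\ell$ answer with off-gates throughout window $\ell$. Treat an output produced within these windows as one more query in window $T$.

We claim that, with probability at least $7/8$, for every $\ell$ all inputs $I_{\ell'j}$ with $\ell'>\ell$ are quiet at every reference query of window $\ell$. On this event, Lemma A.2 and induction on the queries show that the real and reference runs coincide. Any output then satisfies (19).

The set of clients sampled in a window is exchangeable and has size at most $m/8$. It therefore contains $k$ given clients with probability at most $8^{-k}$. So it meets all $k$ layers of a given cell with probability at most $4^k8^{-k}\le1/(16m)$.

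Let $\mathcal G$ be the event that, for each $\ell$, every active cell of level $\ell$ has a layer with no client sampled in window $\ell$. A union bound gives $\Pr(\mathcal G)\ge15/16$.

Fix a reference query $x$ in window $\ell$, and fix $\ell'>\ell$.

- *Case $j\ge2$.* The query is independent of the active cells of level $\ell'$. Given $x$, the value $I_{\ell'j}(\Pi_Cx)$ is a mean of $g$ independent centered variables, each in an interval of length $2$. By Hoeffding's inequality, it exceeds $t$ with probability at most $e^{-gt^2/2}$.

- *Case $j=1$.* Condition on the sampling schedule, the algorithm's randomness, all active cells, and all signs below level $\ell$. Condition also on the level-$\ell$ signs whose layers are sampled in window $\ell$. These data determine $x$ and $\mathcal G$. On $\mathcal G$, the parities $\pi_k$ at levels $\ell$ and above remain independent and uniform. By Hoeffding's inequality, $I_{\ell',1}(\Pi_Cx)>t$ has conditional probability at most $e^{-gt^2/(2J)}$.

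There are at most $m^2H$ queries and $m$ inputs. By (18), these failures have total probability at most $1/16$. This proves the claim.

**Conclusion.** Suppose the expected number of rounds is at most $\frac T2\lfloor m/(8s)\rfloor$. By Markov's inequality, the algorithm stops within the windows with probability at least $1/2$. Therefore

$$\mathbb EV\ge\frac38\cdot\frac g{2m}>\delta_0\triangleq\frac g{8m}.$$

The constraints are $O(1)$-Lipschitz and $L_0$-smooth, with $L_0=JW/(kg)$. Moreover, $L_0D_0^2/\delta_0=O(kJ^5T^4)$. We may thus take $T=\widetilde\Omega(\min\{\kappa_h,m\}^{1/4})$, which gives the desired term.

If no $T\ge1$ is admissible, this term is $\widetilde O(m/s)$. If $s>m/8$, it is $O(1+\sqrt{\kappa_h})$. Both cases are covered by the bounds below.

#### A.5.3 The remaining terms

**The term $m/s$.** In dimension one, let $h_1(x)=8m\delta(1\pm x/D)$ with a uniform sign. Suppose the expected number of rounds is at most $m/(8s)$.

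The algorithm stops within $m/(2s)$ rounds with probability at least $3/4$. Client 1 appears in that time with probability at most $1/2$. So with probability at least $1/4$, the algorithm stops before client 1 appears. On that event the output is independent of the sign, and its expected violation is at least $8\delta$. Hence $\mathbb EV\ge2\delta$.

**The square-root terms.** We adapt the alternating chains of Arjevani & Shamir (2015) and Woodworth & Srebro (2016). Take blocks $x^{(1)},\dots,x^{(T)}\in\mathbb R^g$ and independent uniform sign vectors $\xi_j$. Put

$$X_j=\langle\xi_j,x^{(j)}\rangle/g,\quad X_0=1,\quad X_{T+1}=0,\quad I_j=X_{j-1}-X_j,\quad t=\frac1{8T},\quad B^2=\frac2g .$$

For $j\le T$, link $j$ is $\mathrm{on}_{I_j}$. Link $T+1$ is $\mathrm{off}$. Each link is built only on the blocks appearing in $I_j$. Give $b\le m/2$ clients the sum of the odd links, and another $b$ clients the sum of the even links. These sums may serve as objectives or as constraints.

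Each sum is $(16T/g)$-smooth. All links vanish at $(\xi_1,\dots,\xi_T)$, whose squared norm is $Tg$. If $I_{T+1}$ is quiet at $x$, telescoping shows that the mean over clients is at least $\frac bm(1-\frac32t(T+1))\ge b/(2m)$.

Let a counter $n$ start at $0$ and increase after each round that samples a holder of link $n+1$. In a reference run, replace links $n+2$ and above by off-gates. Condition on the schedule.

- A holder of link $n+1$ makes queries independent of $\xi_{n+2},\xi_{n+3},\dots$, and its replaced links have index at least $n+3$.
- Every other client makes queries independent of $\xi_{n+1},\xi_{n+2},\dots$.
- An output produced while $n<T$ is independent of $\xi_T$.

So each relevant input fails to be quiet with probability at most $e^{-gt^2/4}$.

Consider the first $R_1=\frac T8\max\{1,m/(sb)\}$ rounds. For large $g$, the total probability of such a failure is at most $1/8$. The counter has mean at most $T/8$, so it reaches $T$ with probability at most $1/8$. An algorithm with at most $R_1/2$ expected rounds therefore has error at least $b/(2m)$ with probability at least $1/4$. It misses the accuracy $b/(16m)$.

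The ratio of this instance is $256T^2m/b$. For $\kappa\in\{\kappa_f,\kappa_h\}$, take $T=\lfloor\sqrt{\kappa b/(256m)}\rfloor$. The choice $b=1$ gives $\Omega(\sqrt{m\kappa}/s)$, and $b=\lfloor m/2\rfloor$ gives $\Omega(\sqrt\kappa)$. If $T=0$, the corresponding term is $O(m/s)$.

**The statistical term.** Let $\sigma>0$, and let every $f_i$ equal $f^\pm(x)=4\epsilon(x\mp D)^2/D^2$. These functions are $L_f$-smooth because $\kappa_f\ge8$. Add $N(0,\sigma^2)$ noise to the gradients.

Since $f^++f^-\ge8\epsilon$, success on both instances forces total variation distance at least $3/4$ between the two transcripts. By Pinsker's inequality, their relative entropy is then at least $9/8$. Each oracle call contributes $128\epsilon^2/(\sigma^2D^2)$ to it, and a round has at most $sH$ calls. By the chain rule, the expected number of rounds is $\Omega(\sigma^2D^2/(sH\epsilon^2))$. ∎
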